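# Debiased FedRLHF: About √d Comparisons per Client Are Necessary and Sufficient for Linear Speedup

Claude

*Autonomous unpublished manuscript*

## Abstract

Federated reinforcement learning with human feedback keeps each user's feedback on the user's device and trains a policy for the average of the users' rewards. Each reward must be learned from the few comparisons that one person is willing to make. We determine how few suffice.

Let $K$ clients share an environment and have arbitrary, different linear rewards of bounded norm in dimension $d$. Each answers $m$ Bradley–Terry or Thurstone comparisons with sub-Gaussian features. If $m\ge\sqrt d\,\mathrm{polylog}(Kd)$, one round of averaging gives an optimality gap of $O(\sqrt{d/(Km)})$. This is the optimal rate even for a centralized learner with identical users. If $m\le d^{1/2-\eta}$ for a fixed $\eta>0$, every method has a constant worst-case gap with any polynomial number of clients, even if it sees all the raw feedback.

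The upper bound rests on a nearly unbiased estimator of a $d$-dimensional logistic or probit coefficient from about $\sqrt d$ labels. It extends to heterogeneous dynamics and to client-level differential privacy.

## 1 Introduction

Reinforcement learning with human feedback (RLHF) usually pools comparisons from many people and fits one reward model. Pooling exposes sensitive data. When people disagree, it also learns the wrong reward, because the model that best explains the pooled comparisons need not be the average of the individual models [2, 3].

The FedRLHF framework of Fan, Tan, Ong, Wattenhofer and Ooi [1] offers an alternative. Each client holds its own preference model, and the federation maximizes the average return. Their analysis gives a per-client sample cost proportional to $1/K$, and their experiments show performance comparable to centralized RLHF. The analysis, however, treats each client's feedback function as available. In practice a reward head has thousands of parameters and a user supplies far fewer comparisons. A local fit is then badly biased, and averaging does not remove bias.

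This raises a basic question: *how much feedback must each client give before additional clients can make up the rest?* One might expect the answer to be $d$, so that each local model can be learned. One might also hope for a constant, since only an average is wanted. We show that the answer is about $\sqrt d$. A federation can therefore reach the centralized rate while none of its members can learn its own reward.

The main difficulty is that, for $m\ll d$, a client's statistics have noise of Euclidean size $\sqrt{d/m}\gg1$. Expansions around a consistent estimate are unavailable. We introduce a norm on polynomial maps in which the effective size of this noise is only $d^{1/4}/\sqrt m$, and we invert the preference model in that norm.

The paper makes three contributions.

- We construct a local reward model with bias $O(\epsilon)$ and total variance $O(d/m)$ from $m\gtrsim\sqrt d\log^7(1/\epsilon)$ comparisons, for every sub-Gaussian query distribution (Sections 3 and 4).
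- We deduce linear speedup at the optimal rate under arbitrary preference heterogeneity, with extensions to heterogeneous dynamics and differential privacy (Section 4).
- We prove that the exponent $1/2$ cannot be lowered by any method, federated or centralized (Section 5).

## 2 Background & Related Work

**RLHF with heterogeneous users.** For identical users and linear rewards, $n$ comparisons give the rate $\sqrt{d/n}$ [4]. For heterogeneous users, pooled RLHF implements the Borda rule [2] and can lose much of the average utility [3]. Park et al. [5] and Zhong et al. [6] estimate a reward for each user and then aggregate. Their guarantees need each user to supply at least as many comparisons as that user has personal parameters. Aiyer and Shao [7] rank finitely many alternatives by asking about the same pair repeatedly. Ge et al. [8] recover population moments from a few noiseless comparisons per voter, which reveal only the direction of a preference vector.

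**Federated reinforcement learning.** Woo, Joshi and Chi [9] prove linear speedup for clients with different rewards who share unknown dynamics. Wang, Zhang and Ying [10] give a zeroth-order policy optimizer for federated RLHF. We study a different cost, the number of human comparisons needed to learn an average of different rewards.

**Bias reduction.** Our setting is a high-dimensional instance of the incidental parameter problem. For low-dimensional random coefficients, Beyhum et al. [11] obtain bias exponentially small in the number of observations per individual. High-dimensional corrections based on the jackknife or the iterated bootstrap need more samples than dimensions [12, 13].

The closest statistical results concern Gaussian designs. Kong and Valiant [14] estimate the signal strength of a logistic model from $O(\sqrt d)$ samples. Chen, Liu and Mukherjee [15] use U-statistics for functionals of $\mathbb E[YX]$ to estimate individual coefficients when the sample size is proportional to $d$. They also treat designs with independent coordinates and delocalized coefficients.

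**What is new.** Approximating a functional by a polynomial, estimating that polynomial without bias, and proving a converse by moment matching is a classical strategy [16, 17]. Higher-order U-statistics are central to [18]. Our additions are the product inequality of Lemma 4.1, the low-degree inverse of Lemma 4.2, and the hard population of Section 5. To our knowledge, neither side of the $\sqrt d$ threshold for the average reward was known, and near-unbiased estimation with $m\ll d$ was not known for general sub-Gaussian designs.

## 3 Problem Formulation

As in [1], client $k\in[K]$ acts in an MDP $(\mathcal S,\mathcal A,P_k,R_k,\rho_0,\gamma)$. The state space may be infinite, and all discounted sums are assumed integrable.

### 3.1 Incorporating Human Feedback

For a known feature map $\phi:\mathcal S\times\mathcal A\to\mathbb R^d$, the reward is
$$R_k=R_k^0+\lambda H_k,\qquad H_k(s,a)=\langle h_k,\phi(s,a)\rangle .$$
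The intrinsic reward $R_k^0$ is available to the client. The vectors $h_1,\dots,h_K$ are fixed, unknown and unrelated.

A query is a random pair of trajectories $(\tau,\tau')$, such as two rollouts of a reference policy from a fresh prompt. Put $X=\phi(\tau)-\phi(\tau')$, where $\phi(\tau)=\sum_t\gamma^t\phi(s_t,a_t)$. The answer $Y\in\{\pm1\}$ satisfies
$$\mathbb E[Y\mid X]=\psi(\langle h_k,X\rangle).$$
The link is $\psi(t)=\tanh(t/2)$ (Bradley–Terry) or $\psi(t)=\operatorname{erf}(t/\sqrt2)$ (Thurstone). Each client has $m$ i.i.d. comparisons, independent across clients.

Let $\mu_k$ be the law of $X$ at client $k$, and assume that $\Sigma_k=\mathbb E XX^\top$ is invertible. We count human comparisons and treat rollouts as free, so the client knows $\mu_k$. Proposition 4.3 replaces this knowledge by polynomially many unlabeled queries.

### 3.2 Global Objective

Let $\Phi_k(\pi)=\mathbb E_{\pi,P_k}\phi(\tau)$, and let $J_k^0(\pi)$ be the intrinsic return. The objective of [1] is
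$$J(\pi)=\frac1K\sum_{k=1}^K\Big[J_k^0(\pi)+\lambda\langle h_k,\Phi_k(\pi)\rangle\Big].\tag{1}$$
For a policy class $\Pi$, write $\mathrm{Gap}(\hat\pi)=\sup_{\pi\in\Pi}J(\pi)-J(\hat\pi)$. We call the environment *shared* if $P_k$ and $\mu_k$ do not depend on $k$.

### 3.3 The Debiased FedRLHF Framework

Whiten the features by setting $x=\Sigma_k^{-1/2}X$ and $w_k=\Sigma_k^{1/2}h_k$. Then $\mathbb E[Yx]=\Psi(w_k)$, where
$$\Psi(u)=\mathbb E\big[x\,\psi(u^\top x)\big]$$
depends only on the client's query law.

> **Algorithm 1: Debiased FedRLHF**, with accuracy level $L$
>
> 1. Each client forms $Z_l=Y_lx_l$ for $l=1,\dots,m$.
> 2. It builds the approximate inverse $F(b)=\sum_{i=0}^DF_i\,b^{\otimes i}$ of $\Psi$ from Lemma 4.2, with symmetric coefficients $F_i$.
> 3. It sets $\hat h_k=\Sigma_k^{-1/2}\hat w_k$, where
> $$\hat w_k=\sum_{i=0}^D\binom mi^{-1}\sum_{S\subseteq[m],\,|S|=i}F_i\bigotimes_{l\in S}Z_l .\tag{2}$$
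> 4. Let $\hat J$ be (1) with $\hat h_k$ in place of $h_k$. The federation returns $\hat\pi\in\Pi$ with $\hat J(\hat\pi)\ge\sup_\Pi\hat J-\epsilon_{\rm opt}$.

*Local reward model (lines 1–3).* Formula (2) is an unbiased estimate of $F(\Psi(w_k))\approx w_k$. These steps use no communication.

*Aggregation (line 4).* In a shared environment, the feedback enters $\hat J$ only through $\frac1K\sum_k\hat h_k$. One round of averaging $d$ numbers therefore leaves a single ordinary MDP. Otherwise, any federated policy optimizer can be run on the rewards $R_k^0+\lambda\langle\hat h_k,\phi\rangle$. In both cases the comparisons stay on the device.

## 4 Convergence Results

### 4.1 Assumptions

Write $\|u\|_\Sigma^2=u^\top\Sigma u$. The following hold for every $k$, with $B,\kappa\ge1$.

**Assumption 1 (Bounded preferences).** $\|h_k\|_{\Sigma_k}\le B$.

**Assumption 2 (Sub-Gaussian queries).** $\|u^\top X\|_{L^p(\mu_k)}\le\kappa\sqrt p\,\|u\|_{\Sigma_k}$ for all $u$ and all $p\ge2$.

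**Assumption 3 (Coverage).** For a fixed policy $\pi_{\rm ref}$ and all $\pi\in\Pi$, we have $\|\Phi_k(\pi)-\Phi_k(\pi_{\rm ref})\|_{\Sigma_k^{-1}}\le G$.

*Remark.* The bounded-feedback assumption of [1] implies Assumption 1 with $B=\max\{1,2H_{\max}/(1-\gamma)\}$. Assumption 2 requires no density, symmetry or independence of coordinates. Assumption 3 is used only to convert reward error into policy error.

In this section and Appendices A and B, the constants $c,C$ and their indexed versions depend only on $B$, $\kappa$ and the link.

### 4.2 Convergence and Sample Complexity

Two lemmas lead to the main theorems. Proofs are in Appendices A and B.

Call a law of $x\in\mathbb R^d$ *admissible* if $\frac14I\preceq\mathbb Exx^\top\preceq I$ and $\|u^\top x\|_{L^p}\le\kappa\sqrt p\|u\|$ for all $u$ and $p\ge2$. Whitened queries are admissible. Put $B_0=2B+1$.

**Definition 4.1 (Noise norm).** Write a polynomial map $U:\mathbb C^d\to\mathbb C^d$ as $U(\xi)=\sum_{i\ge0}U_i\,\xi^{\otimes i}$, where $U_i$ is a $d\times d^i$ matrix that is symmetric in its $i$ input indices. For $\nu>0$, define
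$$[U]_\nu=\sum_{i\ge0}\big(\nu d^{-1/4}\big)^i\,\|U_i\|_{S_4},\qquad \|A\|_{S_4}=\|AA^*\|_F^{1/2}.$$

A constant map $v$ has $[v]_\nu=\|v\|$, and the identity map has $[\xi]_\nu=\nu$. For a $d\times d$ matrix $A$, we have $[AU]_\nu\le\|A\|_{\rm op}[U]_\nu$.

**Lemma 4.1 (Product Bound).** *Let $x$ be admissible, $f$ a real function, and $U^1,\dots,U^j$ polynomial maps. Then*
$$\Big[\,\mathbb E\Big(f(x)\,x\prod_{l=1}^jx^\top U^l\Big)\Big]_\nu\le\|f(x)\|_{L^2}\big(2\kappa^2(j+1)\big)^{(j+1)/2}\prod_{l=1}^j[U^l]_\nu .$$

*Remark.* The constant does not involve $d$, so nonlinear maps can be composed in this norm with no loss in the dimension. The threshold $\sqrt d$ arises as $\|I\|_{S_4}^2$.

**Lemma 4.2 (Polynomial Inverse).** *For every admissible law and integer $L\ge1$, there is a real polynomial map $F$ of degree $D\le C_1L^5$ with the following property. For all $\|w\|\le B_0$ and $0<\nu\le c_1/L$,*
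$$\big[F(\Psi(w)+\xi)-w\big]_\nu\le C_2\nu+3e^{-L}.$$

*Remark.* Letting $\nu\to0$ shows that $F$ inverts $\Psi$ up to error $3e^{-L}$. Taking $\nu=c_1/L$ bounds all the derivatives of $F$, which control the variance of (2).

**Theorem 4.1 (Debiased Local Reward Model).** *Under Assumptions 1 and 2, let $p\ge2$ and $m\ge Cp^2L^7\sqrt d$. Then*
$$\|\mathbb E\hat h_k-h_k\|_{\Sigma_k}\le3e^{-L},\qquad\big(\mathbb E\|\hat h_k-\mathbb E\hat h_k\|_{\Sigma_k}^p\big)^{1/p}\le Cp\sqrt{d/m}.$$

**Theorem 4.2 (Linear Speedup).** *Under Assumptions 1–3, let $L=\lceil\log(3Km)\rceil$ and $m\ge CL^7\sqrt d$.*

*(a) In a shared environment, for any policy class,*
$$\mathbb E\,\mathrm{Gap}(\hat\pi)\le C\lambda G\sqrt{\frac d{Km}}+\epsilon_{\rm opt}.$$

*(b) For arbitrary $P_k$ and $\mu_k$ and a finite class $\Pi$,*
$$\mathbb E\,\mathrm{Gap}(\hat\pi)\le C\lambda G\sqrt{\frac{d\log(2|\Pi|)}{Km}}+\epsilon_{\rm opt}.$$

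*(c) In a shared environment, suppose $m\ge CL^9\sqrt d$ and $\varepsilon,\delta\in(0,1)$. By clipping and adding noise, a trusted aggregator can make the released average $(\varepsilon,\delta)$-differentially private with respect to replacing all of one client's comparisons. The bound in (a) then holds with the additional term*
$$C\lambda G\,\frac{(\sqrt d+Ld/\sqrt m)\sqrt{\log(2/\delta)}}{K\varepsilon}.$$

These bounds have three consequences.

1. **Per-client sample complexity.** In (a), a statistical error of $\epsilon$ needs $\tilde O\big(\sqrt d+\lambda^2G^2d/(K\epsilon^2)\big)$ comparisons per client.

2. **No error floor from feedback.** The bound in [1] contains a term proportional to $\lambda H_{\max}$ that does not decay. Here the whole contribution of feedback decays with the total number of comparisons, however much the clients disagree.

3. **Ordinary local fits need $m\gtrsim d$.** Suppose a local estimator always satisfies $\|\hat w\|\le B$, and its mean $g(w)=\mathbb E_w\hat w$ is within $1/2$ of $w$ on the unit sphere. By the divergence theorem, $\operatorname{div}g$ averages at least $d/2$ over the unit ball. The score of the $m$ comparisons has mean squared norm at most $md$, so $\operatorname{div}g=\mathbb E\langle\hat w,\text{score}\rangle\le B\sqrt{md}$. Hence $m\ge d/(4B^2)$. The estimator (2) avoids this barrier by taking values outside the set of plausible rewards.

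**Proposition 4.3 (Unknown Query Law).** *Suppose that client $k$ does not know $\mu_k$ but has $Ce^{2L}(dL+\log(1/\delta))$ additional independent unlabeled draws from it. There is an estimator such that, with probability at least $1-\delta$ over these draws, Theorem 4.1 holds conditionally on them with bias at most $4e^{-L}$.*

## 5 Feedback–Participation Trade-off Analysis

We now show that more clients cannot compensate for too few comparisons per client. Proofs are in Appendix C.

### 5.1 Definitions and Preliminaries

**Definition 5.1 (Two-response environment).** Let $d\ge2$ and $\gamma=0$. A prompt is $x=(x_1,x')$, where $x_1$ is a uniform sign and $x'\sim N(0,I_{d-1})$ is independent of it. The responses are $a=\pm1$, with $\phi(x,a)=ax/2$. Each query compares the two responses on a fresh prompt, so $X=x$. The class $\Pi$ contains all policies.

This shared environment has $\Sigma=I$ and satisfies Assumptions 2 and 3 with $\kappa=G=1$. Each prompt admits only one comparison, so choosing responses adaptively would not help.

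**Definition 5.2 (Minimax gap).** Let $\mathcal R(K,m,d)=\inf_{\hat\pi}\sup\mathbb E\,\mathrm{Gap}(\hat\pi)$ in this environment. The supremum is over bounded common intrinsic rewards and over $\|h_k\|\le B$, where $B$ is an absolute constant fixed in Appendix C. The learner $\hat\pi$ sees the intrinsic reward and all $Km$ comparisons, labeled by client.

### 5.2 The Square-Root Threshold

**Theorem 5.1 (Lower Bounds).**

*(a) For either link, $\mathcal R\ge c\lambda\min\{1,\sqrt{d/(Km)}\}$ with an absolute constant $c>0$, even if all clients are identical.*

*(b) For either link, every $\eta\in(0,\frac12)$ and every $A>0$, there are $c>0$ and $d_0$ such that*
$$d\ge d_0,\quad m\le d^{1/2-\eta},\quad K\le d^A\quad\Longrightarrow\quad\mathcal R\ge c\lambda .$$

*(c) For the Thurstone link and every $\eta\in(0,\frac12)$, there are $c>0$ and $K_0$ such that*
$$K_0\le K\le e^{cd},\quad m\le c\sqrt{d\log K}\quad\Longrightarrow\quad\mathcal R\ge\lambda K^{-\eta}/8 .$$

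Part (a) is a standard bound, included to show that Theorem 4.2(a) is optimal. Together, the two theorems give a phase transition. For $K$ polynomial in $d$ and $Km\ge d$,
$$\mathcal R\asymp\begin{cases}\lambda&\text{if } m\le d^{1/2-\eta},\\[2pt] \lambda\sqrt{d/(Km)}&\text{if } m\ge C\sqrt d\,\log^7(3Km).\end{cases}$$
For the Thurstone link, part (c) locates the onset of linear speedup up to logarithmic factors.

The obstruction has a simple interpretation. A user may answer inconsistently about a common feature because she cares little about it, or because she has strong tastes about other features. The average reward depends on which explanation is true. Distinguishing them requires detecting a signal in an unknown direction, which takes about $\sqrt d$ comparisons from that same user.

## 6 Conclusion and Future Work

For linear rewards and sub-Gaussian queries, about $\sqrt d$ comparisons per client are necessary and sufficient for federated RLHF to reach the centralized rate. Above this threshold, neither preference heterogeneity nor keeping feedback local changes the minimax rate. Polynomially below it, even centralizing the feedback does not help.

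The results are statistical. We do not claim that (2) can be evaluated in polynomial time, and the constants grow rapidly with $B$ and $\kappa$. For the Bradley–Terry link, the lower bound matches in the exponent but not up to logarithms. Efficient implementations, the optimal dependence on $\Pi$ under heterogeneous dynamics, and nonlinear reward models remain open.

## Appendix A. Proofs of Useful Lemmas

Both links are odd and satisfy $0<\psi'\le1$ on $\mathbb R$, with $\psi'$ decreasing on $[0,\infty)$. They are analytic on the strip $|\operatorname{Im}z|\le1$, where $|\psi|\le3$.

Let $x$ be admissible, $\|u\|\le2B_0$, $\|v\|=1$ and $t_0=64\kappa^2B_0$. The Cauchy–Schwarz and Markov inequalities give
$$\mathbb E\big[(v^\top x)^2\mathbf 1\{|u^\top x|>t_0\}\big]\le4\kappa^2\cdot2B_0/t_0=\tfrac18 .$$
Since $\nabla\Psi(u)=\mathbb E[\psi'(u^\top x)xx^\top]$, setting $\alpha=\psi'(t_0)/24$ yields
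$$3\alpha I\preceq\nabla\Psi(u)\preceq I\qquad(\|u\|\le2B_0).\tag{3}$$

### Proof of Lemma 4.1

The triangle inequality in $L^{p/2}$ gives, for any real random variables $V_i$ and $p\ge2$,
$$\Big\|\big(\textstyle\sum_iV_i^2\big)^{1/2}\Big\|_{L^p}^2\le\sum_i\|V_i\|_{L^p}^2.\tag{4}$$
Hence $\|u^\top x\|_{L^p}\le\kappa\sqrt p\|u\|$ also holds for complex $u$. Let $\bar x$ be an independent copy of $x$. Conditioning on $\bar x$ and then applying (4) to $M\bar x$, we get, for every complex matrix $M$,
$$\|x^\top M\bar x\|_{L^p}\le\kappa^2p\,\|M\|_F.\tag{5}$$

By multilinearity, it suffices to treat homogeneous maps $U^l(\xi)=A_l\,\xi^{\otimes i_l}$. The map in the lemma is then $A\xi^{\otimes(i_1+\dots+i_j)}$, where
$$A=\mathbb E\big[f(x)\,x\,(x^\top A_1\otimes\dots\otimes x^\top A_j)\big].$$
Symmetrizing the input indices multiplies $A$ on the right by an orthogonal projection, which cannot increase $\|A\|_{S_4}$. For any $M$ with $\|M\|_F=1$,
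$$\operatorname{tr}(MAA^*)=\mathbb E\Big[f(x)f(\bar x)\,(\bar x^\top Mx)\prod_{l=1}^jx^\top A_lA_l^*\bar x\Big].$$
Apply Hölder's inequality with exponent $2$ for $f(x)f(\bar x)$ and exponent $p=2(j+1)$ for each of the $j+1$ bilinear forms. Using (5) and maximizing over $M$,
$$\|AA^*\|_F\le\|f(x)\|_{L^2}^2\,(\kappa^2p)^{j+1}\prod_l\|A_lA_l^*\|_F.$$
Taking square roots proves the lemma. ∎

**Lemma A.1 (One-Step Contraction).** *There is $c_0\in(0,1]$ such that, for each $L\ge1$, some real polynomial map $\Gamma$ of degree at most $n$, with $1\le n\le CL^2$, has the following properties. For all real $u$ with $\|u\|\le2B_0$ and all $\nu>0$:*

*(i) $\|\Gamma(u)-u+\Psi(u)\|\le\alpha e^{-L}$;*

*(ii) $[\Gamma(u+U)-\Gamma(u)]_\nu\le(1-\alpha)[U]_\nu$ whenever $[U]_\nu\le c_0/L$.*

*Proof.* **Step 1: Approximating the link.** Put $t=u^\top x$. The moment bounds give a constant $\omega>0$ with $\mathbb Ee^{\omega t^2}\le2$.

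For $M\ge2$, expand $\psi(z)=\sum_ja_j\mathsf T_j(z/M)$ in Chebyshev polynomials. A function that is analytic and bounded by $3$ in the Bernstein ellipse of parameter $r$ has Chebyshev coefficients at most $6r^{-j}$ [19, Theorem 8.1]. Thus $|a_j|\le6(1+1/M)^{-j}\le6e^{-2j/(3M)}$.

Let $q$ be the truncation at degree $n=\lfloor\omega M^2/20\rfloor$, and let
$$\mathcal E(t)=\sup_{|z-t|\le1/4}|q(z)-\psi(z)|.$$

If $|t|\le M/2$, then $|z/M|\le5/8$ throughout this disc. Bounding the derivative of $\arccos$ gives $|\operatorname{Im}\arccos(z/M)|\le1/(3M)$. Therefore $|\mathsf T_j(z/M)|\le e^{j/(3M)}$ and $\mathcal E(t)\le18Me^{-n/(3M)}$.

If $|t|>M/2$, then for $j\le n$ we have $|\mathsf T_j(z/M)|\le(1+2|z|/M)^n\le e^{5nt^2/M^2}$. Therefore $\mathcal E(t)\le9(n+1)e^{\omega t^2/4}$.

Combining the two cases,
$$\|\mathcal E(t)\|_{L^2}\le18Me^{-n/(3M)}+13(n+1)e^{-\omega M^2/16}\le Ce^{-cM}.$$
Choose $M=CL$ so that $n\ge1$ and this bound is at most $\alpha e^{-L}/(4\kappa^2)$. Cauchy's estimates give, for all $j\ge0$,
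$$\|(q-\psi)^{(j)}(t)\|_{L^2}\le j!\,4^j\,\|\mathcal E(t)\|_{L^2},\qquad\|q^{(j)}(t)\|_{L^2}\le j!\,4^{j+1}.\tag{6}$$
Enlarge the constant in $M$ so that also $4\|\mathcal E(t)\|_{L^2}\le\alpha/(4\kappa^2)$.

**Step 2: Contraction.** Define $\Gamma(u)=u-\mathbb E[x\,q(u^\top x)]$. The case $j=0$ of (6) and Cauchy–Schwarz give (i). The case $j=1$, together with $\|v^\top x\|_{L^4}^2\le4\kappa^2$ for unit $v$, shows that $\nabla\Gamma(u)$ is within $\alpha$ of $I-\nabla\Psi(u)$ in operator norm. By (3), $\|\nabla\Gamma(u)\|_{\rm op}\le1-2\alpha$.

Taylor's formula is exact for polynomials:
$$\Gamma(u+U)-\Gamma(u)=\nabla\Gamma(u)U-\sum_{j=2}^n\frac1{j!}\mathbb E\big[q^{(j)}(u^\top x)\,x\,(x^\top U)^j\big].$$
By Lemma 4.1, (6) and $j\le n\le CL^2$, the $j$-th summand has norm at most
$$4^{j+1}\big(2\kappa^2(j+1)\big)^{(j+1)/2}[U]_\nu^j\le C(j+1)^{3/2}\big(CL[U]_\nu\big)^{j-2}[U]_\nu^2.$$
For small enough $c_0$, these sum to at most $C[U]_\nu^2\le\alpha[U]_\nu$. This proves (ii). ∎

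### Proof of Lemma 4.2

Take $C_2=1/\alpha$ and $c_1=\alpha^2c_0/18$. Let $\Gamma$ be the map of Lemma A.1 at level $L$, and let $T=\lceil(L+\log B_0)/\alpha\rceil$. We construct polynomials in a variable $b$. Their norms are always taken after substituting $b=\Psi(w)+\xi$.

The proof is by induction on $L$. The base case covers $L\le L_0$, for a constant $L_0$ fixed below.

**Step 1: Base case.** Let $u_0=0$ and $u_{t+1}=\Gamma(u_t)+b$. After the substitution, write $u_t=v_t+U_t$, where $v_t$ is the value at $\xi=0$. By (3) and Lemma A.1,
$$\|v_{t+1}-w\|\le(1-\alpha)\|v_t-w\|+\alpha e^{-L},\qquad[U_{t+1}]_\nu\le(1-\alpha)[U_t]_\nu+\nu .$$
Inductively $\|v_t-w\|\le B_0$ and $[U_t]_\nu\le\nu/\alpha\le c_0/L$, so these inequalities apply at every step. Hence $[u_T-w]_\nu\le\nu/\alpha+2e^{-L}$.

The map $F=u_T$ has degree at most $n^T$. This is a constant for $L\le L_0$, but it is too large for general $L$.

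**Step 2: Improving a coarse inverse.** Let $L>L_0$ and $L'=\lceil2\log L\rceil$. Let $\tilde F$ be the map at level $L'$, and put $\Delta=\nu/\alpha+3e^{-L'}$. For $L_0$ large, we have $L'<L$, $[\tilde F-w]_\nu\le\Delta$ and
$$9\Delta/\alpha\le\frac{c_0}{2L}+\frac{27}{\alpha L^2}\le\frac{c_0}L\le1.\tag{7}$$
For any $V$ with $[V-w]_\nu\le c_0/L$, Lemma A.1 at $u=w$ gives
$$[\Gamma(V)+b-w]_\nu\le(1-\alpha)[V-w]_\nu+\nu+\alpha e^{-L}.\tag{8}$$
Since $\nu+\alpha e^{-L}\le\alpha\Delta$, the residual $W=\Gamma(\tilde F)+b-\tilde F$ satisfies $[W]_\nu\le2\Delta$.

For a complex parameter $z$, define
$$u_0=\tilde F,\qquad u_{t+1}=\Gamma(u_t)+b+(z-1)W.$$
At $z=0$ every iterate equals $\tilde F$. We can therefore write $u_t=\tilde F+\sum_{j\ge1}z^jA_{t,j}$, where the $A_{t,j}$ are real polynomial maps of $b$ that do not depend on $w$. Set
$$F=\tilde F+\sum_{j=1}^LA_{T,j}.$$

For $|z|\le3$, inequality (8) gives $[u_{t+1}-w]_\nu\le(1-\alpha)[u_t-w]_\nu+9\Delta$. By induction and (7), $[u_t-w]_\nu\le9\Delta/\alpha\le c_0/L$ for all $t$. Cauchy's formula on $|z|=3$ then yields $[A_{T,j}]_\nu\le3^{-j}$. So $F$ is within $\sum_{j>L}3^{-j}\le e^{-L}$ of the value of $u_T$ at $z=1$.

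At $z=1$, iterating (8) gives $[u_T-w]_\nu\le\nu/\alpha+2e^{-L}$. Hence $[F-w]_\nu\le\nu/\alpha+3e^{-L}$.

**Step 3: Bounding the degree.** Let $D'=\max\{1,\deg\tilde F\}$. We claim that $\deg A_{t,j}\le jtnD'$, starting from $A_{0,j}=0$.

The coefficient of $z^j$ in $\Gamma(u_t)$ is a sum of multilinear expressions with at most $n$ arguments. These arguments are copies of $\tilde F$ and terms $A_{t,j_1},\dots,A_{t,j_l}$ with $j_1+\dots+j_l=j$. Each expression therefore has degree at most $nD'+jtnD'\le j(t+1)nD'$. Also $\deg W\le nD'$, which proves the claim.

It follows that
$$\deg F\le LTnD'\le CL^4\cdot C_1(L')^5,$$
where $C$ does not depend on $C_1$. Fix $L_0$ so that also $C(L')^5\le L$ for $L>L_0$. Then fix $C_1\ge1$ to cover the base case. This gives $\deg F\le C_1L^5$ for all $L$. ∎

## Appendix B. Proofs of Main Theorems for Convergence and Sample Complexity

### Proof of Theorem 4.1

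We work in whitened coordinates and drop the index $k$. We use only that the $Z_l$ are i.i.d., have mean $b=\Psi(w)$ for some $\|w\|\le B_0$, and satisfy $\|u^\top Z_l\|_{L^p}\le\kappa\sqrt p\|u\|$. The condition on $m$ ensures that $m\ge D$.

**Bias.** Write $F(b+\xi)=\sum_iA_i\,\xi^{\otimes i}$ with symmetric $A_i$, and let $\zeta_l=Z_l-b$. Then
$$\hat w=\sum_{i=0}^D\binom mi^{-1}\sum_{|S|=i}A_i\bigotimes_{l\in S}\zeta_l.\tag{9}$$
Indeed, both sides are symmetric in $Z_1,\dots,Z_m$ and affine in each of them. They agree when all the arguments are equal, so they agree everywhere by polarization.

Thus $\mathbb E\hat w=F(b)$. Letting $\nu\to0$ in Lemma 4.2 gives the bias bound.

**Moments.** We use the following inequality [20, Proposition 2.1]. If $p\ge2$ and $\mathbb E[V'\mid V]=0$, then
$$\|V+V'\|_{L^p}^2\le\|V\|_{L^p}^2+(p-1)\|V'\|_{L^p}^2.$$
A scalar multi-affine function of $\zeta_1,\dots,\zeta_m$ has the form $f=f_0+\langle f_1,\zeta_m\rangle$, where $f_0$ and $f_1$ depend only on the earlier variables. Since $\|u^\top\zeta_m\|_{L^p}\le2\kappa\sqrt p\|u\|$, the inequality above and (4) give
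$$\|f\|_{L^p}^2\le\|f_0\|_{L^p}^2+4\kappa^2p^2\sum_{r=1}^d\|f_{1,r}\|_{L^p}^2.$$
Iterate this over all $m$ variables for each coordinate of (9), and apply (4) once more:
$$\big\|\,\|\hat w-\mathbb E\hat w\|\,\big\|_{L^p}^2\le\sum_{i=1}^D(4\kappa^2p^2)^i\binom mi^{-1}\|A_i\|_F^2.$$

Take $\nu=c_1/L$, so that $C_2\nu+3e^{-L}\le C\nu$. The matrix $A_i$ has rank at most $d$, so Lemma 4.2 gives
$$\|A_i\|_F^2\le\sqrt d\,\|A_i\|_{S_4}^2\le C\sqrt d\,\nu^2\big(\sqrt d/\nu^2\big)^i.$$
Using $\binom mi\ge(m/i)^i$, the moment bound becomes
$$\big\|\,\|\hat w-\mathbb E\hat w\|\,\big\|_{L^p}^2\le\frac{Cp^2d}m\sum_{i=1}^Di\left(\frac{4\kappa^2p^2D\sqrt d}{m\nu^2}\right)^{i-1}.$$
Since $D/\nu^2\le CL^7$, the ratio in parentheses is at most $1/2$ under the condition on $m$. The sum is then at most $4$. ∎

### Proof of Theorem 4.2

Let $g_k(\pi)=\Sigma_k^{-1/2}(\Phi_k(\pi)-\Phi_k(\pi_{\rm ref}))$, so that $\|g_k(\pi)\|\le G$. Up to a term that does not depend on $\pi$, the difference $\hat J(\pi)-J(\pi)$ equals $\frac\lambda K\sum_k\langle\hat w_k-w_k,g_k(\pi)\rangle$. Hence
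$$\mathrm{Gap}(\hat\pi)\le\epsilon_{\rm opt}+\frac{2\lambda}K\sup_{\pi\in\Pi}\Big|\sum_k\langle\hat w_k-w_k,g_k(\pi)\rangle\Big|.\tag{10}$$
The biases contribute at most $6\lambda Ge^{-L}\le2\lambda G/(Km)$. The vectors $V_k=\hat w_k-\mathbb E\hat w_k$ are independent and centered, with $\mathbb E\|V_k\|^2\le Cd/m$.

**Part (a).** Here $g_k$ does not depend on $k$. The centered part of the supremum is at most $G\|\sum_kV_k\|$, whose mean is at most $CG\sqrt{Kd/m}$.

**Part (b).** Symmetrization and the sub-Gaussian maximal inequality for Rademacher sums give
$$\mathbb E\max_\pi\Big|\sum_k\langle V_k,g_k(\pi)\rangle\Big|\le2G\sqrt{2\log(2|\Pi|)}\;\mathbb E\Big(\sum_k\|V_k\|^2\Big)^{1/2}.$$
The last expectation is at most $C\sqrt{Kd/m}$.

**Part (c).** Theorem 4.1 with $p=L\ge2$ bounds the $p$-th moment norm of $\|V_k\|$ by $M=CL\sqrt{d/m}$. Project each $\hat w_k$ onto the ball of radius $r=B+1+eM$. This moves $\hat w_k$ by at most $\|V_k\|\mathbf 1\{\|V_k\|>eM\}$, whose mean is at most $Me^{1-L}\le C\sqrt{d/(Km)}$.

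The average of the projected vectors has Euclidean sensitivity $2r/K$. Gaussian noise whose standard deviation exceeds $\sqrt{2\log(1.25/\delta)}/\varepsilon$ times the sensitivity gives $(\varepsilon,\delta)$-privacy [21, Theorem A.1]. Choose the standard deviation $4r\sqrt{\log(2/\delta)}/(K\varepsilon)$. The noise has expected norm at most $\sqrt d$ times this value. Adding both errors to (10) proves the claim. ∎

### Proof of Proposition 4.3

Split the unlabeled draws into two halves. For sub-Gaussian vectors, $C(d+\log(1/\delta))$ draws estimate the second-moment matrix within a factor of two with probability $1-\delta/3$ [22, Theorem 5.39]. Assume this event for both halves.

Let $\hat\Sigma$ be the estimate from the first half. Then $x=(2\hat\Sigma)^{-1/2}X$ is admissible, and $w=(2\hat\Sigma)^{1/2}h_k$ has norm at most $2B$.

Let $\hat\Psi$ be the empirical version of $\Psi$ on the second half, and put $\epsilon=\alpha e^{-L}/3$. The map $\hat\Psi-\Psi$ is $3$-Lipschitz. For unit $v$, the variable $(v^\top x)\psi(u^\top x)$ is sub-Gaussian with constant parameter. Apply Hoeffding's inequality over an $(\epsilon/6)$-net of vectors $u$ and a $\frac12$-net of unit vectors $v$. With probability $1-\delta/3$,
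$$\sup_{\|u\|\le2B}\|\hat\Psi(u)-\Psi(u)\|\le\epsilon.$$

Choose an admissible law whose map $\tilde\Psi$ is within $2\epsilon$ of $\hat\Psi$ on this ball. The true law shows that one exists, and the choice can be made measurably from a countable dense family. Build $F$ from the chosen law.

We have $\|\tilde\Psi(w)-\Psi(w)\|\le\alpha e^{-L}$. By (3), the map $u\mapsto u-\tilde\Psi(u)+\Psi(w)$ contracts the ball of radius $e^{-L}$ around $w$ into itself. Its fixed point $\tilde w$ satisfies $\tilde\Psi(\tilde w)=\mathbb E[Yx]$ and $\|\tilde w\|\le B_0$.

The proof of Theorem 4.1 now applies with $\tilde w$ in place of $w$, adding at most $e^{-L}$ to the bias. Output $\hat h_k=(2\hat\Sigma)^{-1/2}\hat w$ and use $\Sigma_k\preceq2\hat\Sigma$. ∎

## Appendix C. Proofs of Main Theorems for the Trade-off

Let $Z$ be standard normal, and let $\mathrm{He}_j$ be the orthonormal Hermite polynomials. For $\rho>0$, define $\beta(\rho)$ as the unique solution of
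$$\mathbb E\,\psi(\beta(\rho)+\rho Z)=\tfrac12 .$$
The hard population consists of clients with
$$h=(\beta(\rho),\rho v),\qquad\rho\in[1,2],\qquad v\text{ uniform on }\{\pm(d-1)^{-1/2}\}^{d-1}.$$
All such clients agree with the feature $x_1$ equally often, although they value it differently. Fix $B=\max_{\rho\in[1,2]}(\beta(\rho)^2+\rho^2)^{1/2}$.

Put $g_0=1$ and, for $j\ge1$,
$$g_j(\rho)=\tfrac2{\sqrt3}\,\mathbb E\big[\psi(\beta(\rho)+\rho Z)\,\mathrm{He}_j(Z)\big].$$
Parseval's identity gives $\sum_{j\ge1}g_j^2=\frac43(\mathbb E\psi^2-\frac14)\le1$.

Let $\mathcal V_N$ be the span of the products $g_{j_1}\cdots g_{j_l}$ with $j_1+\dots+j_l<2N$. This space is finite-dimensional and contains the constants. Let $\Delta_N$ be the uniform distance on $[1,2]$ from $\beta$ to $\mathcal V_N$. It does not depend on $d$, $m$ or $K$.

**Lemma C.1 (Separation).** *For either link, $\Delta_N>0$ for every $N\ge1$. For the Thurstone link, $\Delta_N\ge e^{-C_3N}$ with an absolute constant $C_3$.*

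*Proof.* Let $\varphi$ be the standard normal density. The function
$$(s,\rho)\mapsto\mathbb E[\psi(s+\rho Z)\mathrm{He}_j(Z)]=\int\psi(u)\,(\mathrm{He}_j\varphi)\Big(\frac{u-s}\rho\Big)\frac{du}\rho$$
is real-analytic for $\rho>0$. For $j=0$, its derivative in $s$ is positive. By the implicit function theorem, $\beta$ and all the $g_j$ are real-analytic on $(0,\infty)$.

If $\Delta_N=0$, then $\beta$ equals a polynomial in finitely many $g_j$ on $[1,2]$, and hence on $(0,\infty)$. Since $|g_j|\le1$, the function $\beta$ would be bounded. But then $\mathbb E\psi(\beta(\rho)+\rho Z)\to\mathbb E\operatorname{sign}Z=0$ as $\rho\to\infty$, which contradicts the definition of $\beta$.

For the Thurstone link, let $r=\rho/\sqrt{1+\rho^2}$ and $\beta_0=\psi^{-1}(\frac12)$. With an independent standard normal $Z'$,
$$\beta=\beta_0(1-r^2)^{-1/2},\qquad\psi(\beta+\rho z)=\mathbb E\operatorname{sign}\big(\beta_0+rz+\sqrt{1-r^2}\,Z'\big).$$
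By Mehler's formula, $g_j$ is a constant multiple of $r^j$. So $\mathcal V_N$ consists of polynomials in $r$ of degree below $2N$.

The function $(1-r^2)^{-1/2}$ has nonnegative Taylor coefficients, and the coefficient of $r^{2N}$ is at least $2^{-N}$. Its $2N$-th derivative is therefore at least $(2N)!\,2^{-N}$ on $[0,1)$.

Let $\ell=2/\sqrt5-1/\sqrt2$ be the length of the range of $r$. The $2N$-th finite difference with step $\ell/(2N)$ annihilates $\mathcal V_N$, and its coefficients have absolute sum $4^N$. Applied to $\beta$, it is at least $\beta_02^{-N}(\ell/e)^{2N}$. Hence $\Delta_N\ge\beta_08^{-N}(\ell/e)^{2N}$. ∎

By the Hahn–Banach and Riesz theorems, there is a signed measure $\sigma$ on $[1,2]$ of total mass $|\sigma|([1,2])=2$ that annihilates $\mathcal V_N$ and has $\int\beta\,d\sigma=2\Delta_N$. Since it annihilates constants, $\sigma=\omega_+-\omega_-$ for probability measures $\omega_\pm$. Define $\beta_*$ by $\int\beta\,d\omega_\pm=\beta_*\pm\Delta_N$.

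Let $\mathbb P_\pm$ be the law of one client's $m$ comparisons when $\rho\sim\omega_\pm$ and $v$ is independent of $\rho$.

**Lemma C.2 (Indistinguishability).** *Let $m\ge2N$ be even, and suppose $\vartheta:=4m^2/(Nd)\le\frac12$. Then $\mathrm{TV}(\mathbb P_+,\mathbb P_-)\le2\vartheta^{N/2}$.*

*Proof.* Put $\tilde x=x_1x'$ and $\tilde y=x_1Y$. Since $\psi$ is odd, $\mathbb E[\tilde y\mid x]=\psi(\beta(\rho)+\rho v^\top\tilde x)$. The sign $x_1$ is independent of $(\tilde x,\tilde y)$ and can be discarded.

Let $Q$ make $\tilde x$ standard normal and $\tilde y$ an independent sign with mean $\frac12$. One comparison has density
$$\Lambda_{\rho,v}=1+\tfrac43\big(\tilde y-\tfrac12\big)\big(\psi(\beta(\rho)+\rho v^\top\tilde x)-\tfrac12\big)$$
with respect to $Q$. By Mehler's formula,
$$\mathbb E_Q[\Lambda_{\rho,v}\Lambda_{\rho',v'}]=\sum_{j\ge0}g_j(\rho)g_j(\rho')\,t^j,\qquad t=\langle v,v'\rangle.$$
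Raise this to the power $m$, and integrate over $\sigma\otimes\sigma$ and independent $v,v'$:
$$\Big\|\frac{d\mathbb P_+-d\mathbb P_-}{dQ^m}\Big\|_{L^2(Q^m)}^2=\sum_{n\ge0}S_n\,\mathbb Et^n,\qquad S_n=\sum_{j_1+\dots+j_m=n}\Big(\int g_{j_1}\cdots g_{j_m}\,d\sigma\Big)^2.$$
The choice of $\sigma$ gives $S_n=0$ for $n<2N$. By Cauchy–Schwarz, for $0\le u\le1$,
$$\sum_nS_nu^n\le4\sup_\rho\Big(\sum_jg_j(\rho)^2u^j\Big)^m\le4(1+u)^m.\tag{11}$$

The variable $t$ is an average of $d-1$ independent signs. Its odd moments vanish, and $\mathbb Et^n\le(n/d)^{n/2}$ for even $n$.

For even $n$ with $2N\le n\le m$, take $u=n/m$ in (11) to get
$$S_n\mathbb Et^n\le4(em/n)^n(n/d)^{n/2}\le4\vartheta^{n/2}.$$
These terms sum to at most $8\vartheta^N$. For $n>m$, use $|t|\le1$ and (11) with $u=1$. Those terms sum to at most $4\cdot2^m(m/d)^{m/2}\le4\vartheta^N$.

The squared $L^2$ distance is therefore at most $12\vartheta^N$. Total variation is at most half the $L^2$ distance. ∎

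**Lemma C.3 (Reduction to Policies).** *In the setting of Lemma C.2, suppose $K\vartheta^{N/2}\le\frac14$ and $K\ge64B^2/\Delta_N^2$. Then $\mathcal R(K,m,d)\ge\lambda\Delta_N/8$.*

*Proof.* Draw the clients independently from one of the two populations, and take $R^0(x,a)=-\lambda\beta_*ax_1/2$. With $\bar h=\frac1K\sum_kh_k$,
$$J(\pi)=\lambda\langle\bar h-\beta_*e_1,\Phi(\pi)\rangle.$$
We have $\|\Phi(\pi)\|\le\frac12$, and the policies $a=\pm x_1$ have first coordinate $\Phi(\pi)_1=\pm\frac12$. Also $\mathbb E_\pm\bar h=(\beta_*\pm\Delta_N)e_1$ and $\mathbb E_\pm\|\bar h-\mathbb E_\pm\bar h\|\le B/\sqrt K$. Therefore
$$\mathbb E_\pm\mathrm{Gap}(\hat\pi)\ge\lambda\Delta_N\big(\tfrac12\mp\mathbb E_\pm\Phi(\hat\pi)_1\big)-\lambda B/\sqrt K.$$

By Lemma C.2, the two laws of the full data are within total variation $2K\vartheta^{N/2}\le\frac12$. Thus $\mathbb E_+\Phi(\hat\pi)_1-\mathbb E_-\Phi(\hat\pi)_1\le\frac12$. The average of the two expected gaps is at least
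$$\lambda\Delta_N/4-\lambda B/\sqrt K\ge\lambda\Delta_N/8.$$
The supremum over fixed $h_1,\dots,h_K$ is at least this average. ∎

### Proof of Theorem 5.1

**Part (a).** Let $R^0=0$. Give every client the same vector $h=(0,h')$, with $h'$ uniform on $\{\pm s\}^{d-1}$ and $s=1/(4\sqrt{\max\{Km,d\}})$.

For both links, the negative log-likelihood has second derivative at most $1$ in $\langle h,x\rangle$. Flipping one sign of $h'$ therefore changes the data law by at most $2Kms^2$ in KL divergence, and by at most $\frac14$ in total variation. It follows that $\mathbb E(\mathbb E[h_i'\mid\text{data}])^2\le s^2/4$ for each $i$.

The last $d-1$ coordinates of $\Phi(\pi)$ have norm at most $r_0=\frac12\mathbb E|Z|$. So any learner has expected return at most
$$\lambda r_0\,\mathbb E\big\|\mathbb E[h'\mid\text{data}]\big\|\le\tfrac12\lambda r_0s\sqrt{d-1}.$$
The policy $a=\operatorname{sign}\langle h',x'\rangle$ has return $\lambda r_0s\sqrt{d-1}$, which proves (a).

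For the remaining parts, note that $\mathcal R$ is nonincreasing in $m$. We may therefore replace $m$ by the least even integer that is at least $\max\{m,2N\}$. This integer is at most $m+2N$, so
$$\vartheta\le\frac{8m^2}{Nd}+\frac{32N}d.\tag{12}$$

**Part (b).** Take $N=\lceil(A+1)/\eta\rceil$. For large $d$, (12) gives $\vartheta\le16d^{-2\eta}\le\frac12$. Hence $K\vartheta^{N/2}\le4^N/d\le\frac14$.

If $K\ge64B^2/\Delta_N^2$, Lemmas C.1 and C.3 give $\mathcal R\ge\lambda\Delta_N/8$, where $\Delta_N>0$ depends only on $A$, $\eta$ and the link. Otherwise $K$ is bounded by a constant. Then $Km\le d$ for large $d$, and part (a) applies.

**Part (c).** Take $N=\lfloor\eta\log K/C_3\rfloor$. For $K\ge K_0$, we have
$$N\ge\frac{\eta\log K}{2C_3},\qquad\Delta_N\ge K^{-\eta},\qquad K\Delta_N^2\ge64B^2.$$
By (12), the conditions $m\le c\sqrt{d\log K}$ and $\log K\le cd$ give
$$\vartheta\le16C_3c^2/\eta+32c\eta/C_3.$$
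Choose $c$ so that this is at most $\min\{\frac12,e^{-8C_3/\eta}\}$. Then $K\vartheta^{N/2}\le1/K\le\frac14$, and Lemma C.3 gives $\mathcal R\ge\lambda K^{-\eta}/8$. ∎
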